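# FROM SMALL LOSS TO LENGTH GENERALIZATION: A SHORT PROOF FOR LINEAR RECURRENT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent model can fit short sequences and still fail on long ones. Anonymous (2026) proved that an overparameterized linear RNN trained on modular addition avoids this failure if its source states span the hidden space and its initialization is small. That proof rests on the Łojasiewicz gradient inequality and a local trapping lemma. We give a short proof that needs neither. One telescoping sum shows that, once the loss is small, the one-step defect of the recurrence decreases along gradient flow. Under full coverage it decreases exponentially, and the theorem follows. We also recover the companion convergence theorem for pools without full coverage. There the Łojasiewicz inequality is needed only to show that a bounded trajectory has a single limit.

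## 1 INTRODUCTION

Training constrains a recurrent transition only on the hidden states that the training sequences visit. A longer rollout may reach other states, on which the transition can be wrong. Buitrago & Gu (2025) identify this lack of coverage as a cause of poor length generalization. For linear RNNs, Cohen-Karlik et al. (2022) study when the bias of gradient descent nevertheless leads to extrapolation.

Anonymous (2026), which we call the *source paper*, turns coverage into an exact guarantee. A linear RNN is trained on modular addition from a balanced pool of initial hidden states. If the pool spans the hidden space, gradient flow from any sufficiently small initialization converges to a recurrence that is correct at every length.

Its proof, the only one we know, first follows the trajectory from zero through a block-by-block gradient computation. It then uses the Łojasiewicz inequality to build a neighborhood of the endpoint that traps nearby trajectories. We keep the trajectory from zero and the appeal to continuous dependence; both ideas belong to the source paper. We replace the analysis near the endpoint.

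Two lines of work in optimization are close to our argument. Under full coverage, our key inequality is the *aiming condition* of Liu et al. (2023), a relative of the weak quasi-convexity that Hardt et al. (2018) use for linear dynamical systems. Liu et al. derive aiming near the minimizers from smoothness and quadratic growth. We obtain the inequality from the recurrence, on an entire sublevel set and without a growth assumption. Separately, Elhishi et al. (2026) prove explicit Łojasiewicz inequalities at small loss for products of separately trained matrices, whereas our matrices are shared across time steps. We use none of these results. Telescoping a difference of products is a standard device, and the passage from exponential loss decay to convergence is classical (Polyak, 1963).

**Contributions.** We reprove everything that the source paper lists as its main theoretical results (its Appendix A), under the same hypotheses. Its separate analysis of the grokking delay is not treated here.

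1. **An elementary proof of the length-generalization guarantee.** Our Theorem 3.1 contains its end-to-end Corollary 3.1, together with its Proposition 3.1 and Theorem 3.3. The proof uses linear algebra and basic facts about ODEs. It needs no Łojasiewicz inequality, trapping argument, or block decomposition, and it also gives an exponential rate.
2. **The same mechanism without coverage.** Our Theorem 3.2 contains its Theorems 3.1 and 3.2. We show by elementary means that the loss vanishes and the parameters stay bounded. For the last step, uniqueness of the limit for a rank-deficient pool, we still rely on the Łojasiewicz inequality.

## 2 SETUP OF THE PROBLEM

We recall the setting of the source paper and write its objective as an expectation.

### 2.1 Task and Model

Fix $h\ge d\ge2$. For $a\in\mathbb Z_d$, let $P_a$ be the permutation matrix with $P_ae_x=e_{x+a}$. The encoder $E\in\mathbb R^{h\times d}$ and decoder $O=E^\top$ are frozen, with $OE=I_d$. The trainable parameter is a tuple $R=(R_a)_{a\in\mathbb Z_d}$ of $h\times h$ matrices, with inner product $\langle R,V\rangle=\sum_a\langle R_a,V_a\rangle_F$.

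Given actions $a_1,a_2,\dots$ and $0\le s\le t$, write
$$R_{t:s}=R_{a_t}\cdots R_{a_{s+1}},\qquad P_{t:s}=P_{a_t}\cdots P_{a_{s+1}},$$
where an empty product is the identity. We call $R$ *length-generalizing* if $OR_{T:0}E=P_{T:0}$ for every $T\ge1$ and every action sequence.

### 2.2 Training from a Source Pool

**Source pool.** Let the columns of $K$ be an orthonormal basis of $\ker O$. Fix $\rho>0$, $n\ge0$, and $g_1,\dots,g_n\in\mathbb R^{h-d}$. The pool is the list of $N=d(1+2n)$ states
$$Ee_x,\qquad Ee_x\pm\rho Kg_j\qquad(x\in\mathbb Z_d,\ 1\le j\le n).$$
These are the columns of a matrix $H\in\mathbb R^{h\times N}$. The case $n=0$ is training from the reset states $Ee_x$ alone.

**Training objective.** Fix a horizon $L\ge1$. Draw $z_0$ uniformly from the pool and $a_1,\dots,a_L$ uniformly from $\mathbb Z_d$, all independently. The hidden states, targets, and residuals are
$$z_t=R_{t:0}z_0,\qquad y_t=P_{t:0}Oz_0,\qquad r_t=Oz_t-y_t.$$
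Thus $r_0=0$, and each $y_t$ is uniform on the standard basis of $\mathbb R^d$. The loss is
$$\mathcal L(R)=\frac1{2L}\sum_{t=1}^L\mathbb E\|r_t\|^2.$$
Training follows the gradient flow $\dot R=-\nabla\mathcal L(R)$. We denote training time by $\tau$ and abbreviate $\mathcal L(R(\tau))$ to $\mathcal L(\tau)$, and likewise for other functions of $R$.

## 3 FROM SMALL LOSS TO LENGTH GENERALIZATION

The argument has two parts: the loss becomes small, and a small loss forces the recurrence to improve.

**Reaching small loss.** Put $R^0_a=EP_aO$. The flow from zero moves along the segment joining $0$ to $R^0$.

**Lemma 3.1** (Flow from zero)**.** *If $R(0)=0$, then $\mathcal L(\tau)\to0$.*

*Proof.* See Appendix A.2. □

**Small loss reduces the defect.** Define the one-step defect and its size by
$$\Delta_a=OR_a-P_aO,\qquad \Phi(R)=\frac12\sum_a\|\Delta_a\|_F^2.$$

**Lemma 3.2** (Defect inequality)**.** *There is $c=c(d,L,N)>0$ such that*
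$$\langle\nabla\mathcal L(R),\nabla\Phi(R)\rangle\ge\mathcal L(R)\qquad\text{whenever }\mathcal L(R)\le c.$$

The proof is in Appendix A.3. The point is that every suffix of a training sequence is itself trained on from the reset states. As a result, the left side equals $2\mathcal L$ plus a cubic expression in the training residuals, with no other dependence on $R$. Gradient flow cannot leave $\{\mathcal L\le c\}$, so no trapping argument is needed.

**Full coverage.** When the pool spans the hidden space, the first-step loss is at least a positive multiple of $\Phi$. Lemma 3.2 then gives exponential decay, and the main theorem follows.

**Theorem 3.1** (Length generalization from small initialization; Anonymous, 2026)**.**

*(a) If $\operatorname{rank}H=h$, then $\mathcal L(R)=0$ if and only if $OR_a=P_aO$ for all $a$. Every such $R$ is length-generalizing.*

*(b) If $\operatorname{rank}H=h$, there is $\delta>0$ such that every gradient flow with $\|R(0)\|<\delta$ converges to a finite limit satisfying these identities.*

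*(c) If $n\ge h-d$ and the $g_j$ are independent standard Gaussian vectors, then $\operatorname{rank}H=h$ almost surely. If, independently, the entries of $R(0)$ are i.i.d. $\mathcal N(0,\varepsilon^2/h)$, then the probability of converging to a length-generalizing limit tends to $1$ as $\varepsilon\to0$.*

*Proof.* See Appendix A.4. □

**Arbitrary coverage.** The source paper also proves convergence without a rank condition, when the limit need not generalize. This statement is not used in the proof of Theorem 3.1.

**Theorem 3.2** (Convergence for every pool; Anonymous, 2026)**.** *For every pool in Section 2.2, including the reset pool, there is $\delta>0$ such that every gradient flow with $\|R(0)\|<\delta$ converges to a finite limit of zero loss.*

*Proof.* See Appendix A.5. □

## 4 CONCLUSION

Below a fixed loss level, gradient flow on the rollout loss also decreases the one-step defect. Full coverage makes this decrease exponential, which gives convergence and exact length generalization together. Without coverage, the same computation gives vanishing loss and bounded parameters. We do not know an equally elementary proof that the limit is unique in that case.

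## A PROOFS OF THE RESULTS

### A.1 Two basic formulas

For a direction $V=(V_a)$, the product rule gives
$$\partial_Vr_t=\sum_{s=1}^tOR_{t:s}V_{a_s}z_{s-1},\qquad
\langle\nabla\mathcal L,V\rangle=\frac1L\sum_{t=1}^L\mathbb E\langle r_t,\partial_Vr_t\rangle.\tag{1}$$

Along the flow, $\dot{\mathcal L}=-\|\dot R\|^2$. Hence the loss is nonincreasing, and Cauchy–Schwarz gives
$$\int_\tau^{\tau'}\|\dot R\|\le\sqrt{(\tau'-\tau)\,\mathcal L(\tau)}.\tag{2}$$
This excludes blow-up in finite time. Since the vector field is polynomial, $R(\tau)$ exists for all $\tau\ge0$, is unique, and depends continuously on $R(0)$.

### A.2 Proof of Lemma 3.1

At $R=\alpha R^0$ we have $OR_{t:s}=\alpha^{t-s}P_{t:s}O$, and so $r_t=(\alpha^t-1)y_t$. Moreover,
$$\mathbb E[y_sz_s^\top]=\alpha^sO/d\qquad(s\ge0).$$
For $s=0$ this holds because the $\pm$ terms of the pool cancel. For $s\ge1$ it holds because $z_s=\alpha^sEy_s$.

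Since $P_{t:s}^\top y_t=P_{a_s}y_{s-1}$ and $a_s$ is independent of $(y_{s-1},z_{s-1})$, the $(t,s)$ term in Eq. (1) is
$$(\alpha^t-1)\alpha^{t-s}\,\mathbb E\big\langle EP_{a_s}y_{s-1}z_{s-1}^\top,V_{a_s}\big\rangle_F=\frac{(\alpha^t-1)\alpha^{t-1}}{d^2}\langle R^0,V\rangle.$$
Thus $\nabla\mathcal L(\alpha R^0)$ is a multiple of $R^0$, and the flow from zero is $\alpha(\tau)R^0$, where
$$\dot\alpha=\frac1{Ld^2}\sum_{t=1}^Lt\alpha^{t-1}(1-\alpha^t),\qquad\alpha(0)=0.$$
The right side is positive on $[0,1)$ and vanishes at $1$. Therefore $\alpha\to1$ and $\mathcal L\to0$. □

### A.3 Proof of Lemma 3.2

Let $m$ be the largest value of $\|r_t\|$ over all sources, action sequences, and $t\le L$. Each source and action sequence is drawn with probability $1/(Nd^L)$, so
$$m^2\le2LNd^L\,\mathcal L.\tag{3}$$
Put $F_{t:s}=OR_{t:s}E-P_{t:s}$. Its column $x$ is the residual for the source $Ee_x$ and the actions $a_{s+1},\dots,a_t$. Hence $\|F_{t:s}\|_F\le\sqrt d\,m$.

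Take $V=\nabla\Phi$, that is, $V_a=E\Delta_a$. Since $y_s=P_{a_s}y_{s-1}$,
$$\Delta_{a_s}z_{s-1}=Oz_s-P_{a_s}Oz_{s-1}=r_s-P_{a_s}r_{s-1}.$$
Substituting into Eq. (1) gives
$$\partial_Vr_t=\sum_{s=1}^t(P_{t:s}+F_{t:s})(r_s-P_{a_s}r_{s-1})
=r_t+\sum_{s=1}^tF_{t:s}(r_s-P_{a_s}r_{s-1}),$$
because the terms $P_{t:s}r_s-P_{t:s-1}r_{s-1}$ telescope and $r_0=0$. The last sum has norm at most $2L\sqrt d\,m^2$. By Eqs. (1) and (3),
$$\langle\nabla\mathcal L,\nabla\Phi\rangle\ge2\mathcal L-2L\sqrt d\,m^3\ge2\mathcal L-C\mathcal L^{3/2}$$
for a constant $C=C(d,L,N)>0$. Take $c=C^{-2}$. □

### A.4 Proof of Theorem 3.1

**(a)** Keeping only the term $r_1=\Delta_{a_1}z_0$ of the loss gives
$$\mathcal L\ge\frac1{2LdN}\sum_a\|\Delta_aH\|_F^2\ge\kappa\Phi,\qquad\kappa=\frac{\lambda_{\min}(HH^\top)}{LdN}>0.\tag{4}$$
So zero loss forces $OR_a=P_aO$ for all $a$. Conversely, these identities give $OR_{T:0}=P_{T:0}O$ for every action sequence. Then all residuals vanish, and multiplying by $E$ on the right gives length generalization. This part uses only $OE=I_d$, and not $O=E^\top$.

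**(b)** By Lemma 3.1, the flow from zero has $\mathcal L(\tau_0)<c$ at some time $\tau_0$. By continuous dependence, there is $\delta>0$ such that the same holds whenever $\|R(0)\|<\delta$. The loss is nonincreasing, so Lemma 3.2 applies for all $\tau\ge\tau_0$ and gives
$$\dot\Phi\le-\mathcal L,\qquad\text{hence}\qquad\mathcal L(\tau+1)\le\int_\tau^\infty\mathcal L\le\Phi(\tau).\tag{5}$$

Now use full coverage. By Eq. (4), $\dot\Phi\le-\kappa\Phi$, so $\Phi(\tau)\le\Phi(\tau_0)e^{-\kappa(\tau-\tau_0)}$. By Eqs. (2) and (5), the path length on $[\tau+1,\tau+2]$ is at most $\sqrt{\Phi(\tau)}$. These bounds are summable over $\tau=\tau_0,\tau_0+1,\dots$. The flow therefore converges, exponentially fast, to a finite limit with $\Phi=0$.

**(c)** The column span of $H$ contains $\operatorname{Im}E$ and every $Kg_j$. Almost surely $g_1,\dots,g_{h-d}$ are linearly independent, and the span is then $\operatorname{Im}E+\ker O=\mathbb R^h$.

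Write $R(0)=\varepsilon Z$, where the law of $Z$ does not depend on $\varepsilon$. For each full-rank pool, (a) and (b) show that the success probability is at least $\Pr(\|Z\|<\delta/\varepsilon)$, which tends to $1$. Bounded convergence gives the same limit after averaging over the pool. □

### A.5 Proof of Theorem 3.2

The choice of $\delta$ and Eq. (5) did not use the rank of $H$. For any pool, therefore, $\|R(0)\|<\delta$ implies that $\Phi$ is bounded, $\int_0^\infty\mathcal L<\infty$, and $\mathcal L\to0$.

**The trajectory is bounded.** Put $W_a=(I-EO)R_a$ and $\Psi=\frac12\|W\|^2$. Since $I-EO$ is an orthogonal projection, $\nabla\Psi=W$. Eq. (1) gives
$$\partial_Wr_t=\sum_{s=1}^t\big(Oz_t-OR_{t:s}E\,Oz_s\big)=\sum_{s=1}^t\big(r_t-P_{t:s}r_s-F_{t:s}(y_s+r_s)\big).$$
On $\{\mathcal L\le c\}$, the quantity $m$ is bounded by Eq. (3), so this vector has norm at most a constant times $m$. Eqs. (1) and (3) then give $|\dot\Psi|\le C'\mathcal L$ for $\tau\ge\tau_0$. As $\mathcal L$ is integrable, $\Psi$ is bounded. Hence $R_a=R_a^0+E\Delta_a+W_a$ is bounded too.

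**The limit is unique.** We finish with Łojasiewicz's classical argument. His inequality states that if $f:\mathbb R^p\to\mathbb R$ is real analytic and $f(x_*)=0$, then there are $\gamma>0$ and $\theta\in(0,1)$ with $\|\nabla f\|\ge\gamma|f|^\theta$ on a neighborhood of $x_*$ (Łojasiewicz, 1963; see also Absil et al., 2005).

The accumulation points of the trajectory form a compact set on which the polynomial $\mathcal L$ vanishes. Cover this set by finitely many such open neighborhoods, and take the smallest $\gamma$ and the largest $\theta$. Eventually the trajectory stays in their union and has $\mathcal L\le1$. If the loss reaches zero, the flow is stationary. Otherwise, for all large $\tau$,
$$-\frac{d}{d\tau}\mathcal L^{1-\theta}=(1-\theta)\mathcal L^{-\theta}\|\nabla\mathcal L\|^2\ge(1-\theta)\gamma\|\dot R\|.$$
Integrating shows that the path has finite length. It therefore converges, and its limit has zero loss. □
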